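\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage{natbib}
\DeclareMathOperator{\E}{E}
\newcommand{\one}{\mathbf 1}
\newcommand{\av}[1]{\langle #1\rangle}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]

\title[Screening with One Competitive Bidder]{Screening with One Competitive Bidder:\\ Can an Undetected Cartel Raise Procurement Costs?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper determines what tests of bid independence and exchangeability guarantee against a cartel that knows the tests, pools its information, and submits phantom bids. We use a first-price procurement model with independent private costs and selective entry, in which entry and bids are recorded for every auction. We assume that one unidentified firm competes and that its rivals do not know its current draw. With symmetric firms, any scheme that satisfies both restrictions generates exactly the bid distribution of a competitive equilibrium. Under a reserve price, we construct a screen such that an adaptive cartel that escapes it for $L$ auctions raises the average procurement cost by $O(L^{-1/4})$. The bound is uniform over cost distributions, signal informativeness, and entry costs, and it holds if the competitive firm best responds or has regret of square-root order. No screen that controls false alarms attains a better uniform rate. Under a bid requirement, the guarantee is relative to some equilibrium with a nearby entry cost, and a cartel can hold the market at an unstable low-entry equilibrium without being detected.

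\vspace{1ex}
{\footnotesize\noindent\textsc{Keywords}: Procurement auctions; collusion; phantom bids; endogenous entry; bid requirements; regret}

{\footnotesize\noindent\textsc{JEL Classification}: C12; D44; L41}
\end{abstract}

\maketitle

\section{Introduction}

Procurement agencies often take the presence of several bids as evidence that the price is competitive. A cartel can manufacture that evidence with phantom bids. The standard response is to test whether bids are independent across firms and whether similarly placed firms bid alike, a property known as exchangeability \citep{BY}. However, a cartel that knows the tests can draw its phantom bids with the tests in mind. It is therefore unclear what the government learns when a market passes them.

The question is harder when entry is endogenous. In their comparison of bid requirements and reserve prices, \citet{MMX} observe that cartel members differ from outsiders in two respects: they share their pre-entry signals, and phantom bids protect them from cancellation. They leave open whether tests of independence and exchangeability can detect collusion in such a market.

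This paper answers that question. The tests cannot detect every profitable cartel. Our main finding is that, with symmetric firms and a reserve price, they detect every cartel that raises the expected procurement cost or the failure probability, as long as one firm competes. The government need not know which firm it is, or the distribution of costs, the informativeness of signals, or the entry cost. It needs records of entry and bids for all auctions, including failed ones. The other firms may behave arbitrarily, except that they do not know the competitive firm's current signal and cost.

We first give an exact result (Theorem \ref{t:exact}). If entry decisions and bids are independent and exchangeable, their distribution is that of a noncooperative equilibrium \emph{at the true primitives}. The result covers reserve prices and bid requirements. It extends to observably different firms, provided that each observable role is sometimes filled by a competitive firm. The competitive firm may have side information about the cartel and vary its behavior accordingly. It need only earn as much as it could with a fixed strategy.

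We then turn to a finite sequence of $L$ auctions among symmetric firms, where the cartel can adapt to the history and hide within sampling error. We construct a screen with a prescribed false-alarm probability. Under a reserve price, with high probability, either the screen raises an alarm or the average procurement cost exceeds its competitive level by at most $O(L^{-1/4})$, plus a term that reflects the competitive firm's regret (Theorem \ref{t:main}). The constant does not depend on the distribution of costs and signals or on the entry cost. If costs have a bounded density, the same rate applies to the frequency of failure. The exponent $1/4$ is sharp: in one fixed environment, a cartel can profitably raise costs by this order while evading every test that controls false alarms (Theorem \ref{t:lower}).

The intuition is as follows. To pass the tests, the cartel must make each member look like an independent copy of the outsider. On average, the outsider then bids against copies of itself. Independence also makes its side information worthless, since a fixed monotone strategy would collect the same payments at a weakly lower production cost. If prices were too high, the outsider would gain by moving each bid to a slightly lower quantile of the bid distribution. Under a reserve price, it loses nothing by also switching to the competitive entry cutoff, because that cutoff is efficient.

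This last step fails under a bid requirement, where entry can have several equilibria. The screen then certifies an outcome close to some equilibrium for a nearby entry cost (Proposition \ref{p:BR}). A cartel can choose among the equilibria, including the unstable one that is normally discarded.

Our paper contributes to the literature on detecting bid rigging. \citet{PZ} test for phantom bidding, and \citet{BY} characterize the bid distributions that competition can generate for \emph{some} distribution of costs. That characterization does not compare prices with their competitive level at the true costs. \citet{CKNO} develop screens that competitive firms pass under general information structures. \citet{OCKN} show that such safe tests do not create new collusive equilibria and, in some settings, eliminate all of them. \citet{Xu} show that audits of one bidder's marginal distribution miss collusion through dependence. \citet{HLZ} audit the regret of pricing algorithms. We assume low regret for one firm and derive a guarantee for the whole market. To our knowledge, no earlier result bounds the overcharge of an arbitrary partial cartel that passes the independence and exchangeability tests.

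We use the entry model of \citet{Ye}, \citet{MSX}, and \citet{GL}, and the efficiency of competitive entry established by \citet{LS} and \citet{GLL}. Bounding outcomes through a few deviations is a familiar method \citep{ST,BBM}. Our quantile representation of strategies is close to that of \citet{KSS}, and rearrangement arguments appear in the work of \citet{AB} and \citet{Zhang} on coarse equilibria. \citet{AB} show that low regret alone does not ensure competitive prices in first-price auctions, even when every bidder has low regret. With the screen, one such bidder is enough.

Section \ref{s:back} gives background and Section \ref{s:model} sets out the model. Sections \ref{s:exact} and \ref{s:finite} contain the exact and finite-sample results. Section \ref{s:BR} compares the formats. All proofs are in the Appendix.

\section{Background}\label{s:back}

\citet{MMX} document rules in the Czech Republic, China, and the United States under which a tender can or must be canceled if it draws too few bids. A ring with enough members can always satisfy such a rule. Phantom bidding is not hypothetical: \citet{PZ} find evidence of it in highway construction auctions on Long Island.

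Cartels also attend to how their bids look. \citet{OCKN} present evidence that they adapt to regulatory screens, and \citet{IMH} study bid rigging designed to resemble competition. Power against a particular collusive scheme is thus of limited value, because the scheme can change. We instead evaluate a screen by the largest loss that the government can suffer while the screen stays silent.

\section{Model and auction formats}\label{s:model}

\subsection{Model}

There are $n\ge2$ risk-neutral firms. A firm observes a signal $S$, uniform on $[0,1]$. It may then pay an entry cost $\kappa\in(0,1]$, learn its private cost $V\in[0,\overline v]$, and bid without seeing who else entered. Draws are independent across firms. Let $F(v\mid s)$ be the conditional CDF of $V$.

\begin{assumption}\label{a:model}
The marginal distribution of $V$ has no atoms, and $F(v\mid s)$ is nonincreasing in $s$ for every $v$.
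\end{assumption}

This is a weak form of the ``good news'' condition of \citet{MSX}. It admits both uninformative signals \citep{LS} and perfectly informative ones \citep{Sam}. Define
\[
A(v,p)\coloneqq\Pr[V\le v,\,S\le p]=\int_0^pF(v\mid s)\,ds .
\]

We normalize the largest admissible bid to one. Under the \emph{reserve price format} ($\chi=0$), one is the reserve price and $\overline v$ is unrestricted. Under the \emph{bid requirement format} ($\chi=1$), an award requires at least two bids. There we take $\overline v\le1$, so that the ceiling does not constrain competitive bids. In both formats, the lowest admissible bidder wins and receives its bid. Ties are broken by an independent fair lottery.

The government observes a \emph{record} $B_i$ for each firm. It equals the bid if the firm bids in $[0,1]$, and it equals $\infty$ if the firm stays out. Under the reserve price format, an entrant may also decline or bid above the reserve price, which we code as $B_i=2$. Let $Y_i\coloneqq\min_{j\ne i}B_j$. Cartel members may file any records, whether or not they have paid $\kappa$.

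The \emph{procurement cost} is the winning bid if there is an award, and one otherwise. We also track failures separately, so that a larger cost of failure can be accommodated.

\subsection{Competitive benchmark}\label{s:bench}

The following formulas are standard \citep{Krishna,MMX}. If firms enter when $S\le p$, an entrant with cost $v\le1$ wins with probability
\[
H(v\mid p)\coloneqq(1-A(v,p))^{n-1}-\chi(1-p)^{n-1}.
\]
When this is positive, it bids $v+\int_v^1H(u\mid p)\,du/H(v\mid p)$. The resulting records have no atoms in $[0,1]$. The expected revenue from entry at signal $s$ is
\[
R(s\mid p)\coloneqq\int_0^1F(v\mid s)H(v\mid p)\,dv .
\]
We call $p$ a \emph{competitive equilibrium} for the entry cost $\kappa$ if $R(s\mid p)\ge\kappa$ for $s<p$ and $R(s\mid p)\le\kappa$ for $s>p$. Let
\[
\Phi(x)\coloneqq1-(1-x)^n,\qquad \Psi(x)\coloneqq\Phi(x)-nx(1-x)^{n-1}.
\]
Both functions are increasing and $n$-Lipschitz on $[0,1]$. In either format, the expected procurement cost is
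\[
K(p)\coloneqq1-\int_0^1\Psi(A(v,p))\,dv .
\]
The failure probability is $1-\Phi(A(1,p))$ under the reserve price and $1-\Psi(p)$ under the bid requirement.

Under the reserve price format, $R(p\mid p)$ is nonincreasing, and strictly decreasing where positive. Hence the equilibrium $p^*$ is unique. It maximizes the surplus per firm,
\begin{equation}\label{e:surplus}
\frac1n\int_0^1\Phi(A(v,p))\,dv-\kappa p=\int_0^p\big(R(s\mid s)-\kappa\big)\,ds .
\end{equation}

\section{Role of independence and exchangeability}\label{s:exact}

In this section, the government knows the distribution of the records. We allow any anonymous format in which payments are bounded and determined by the records, non-entrants get nothing, and a firm's probability of winning is nonincreasing in its own record. Besides our two formats, this includes the soft bid requirement of \citet{MMX} with a fixed distribution for the government's bid.

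We also allow public characteristics $z=(z_1,\dots,z_n)$ with finite support $\mathcal Z$. Firm $i$'s entry cost and distribution of $(S,V)$ depend on $z_i$ and satisfy Assumption \ref{a:model}. For a permutation $\pi$, write $z^\pi=(z_{\pi(1)},\dots,z_{\pi(n)})$.

Let $\omega$ collect any side information and randomization used by firm $i$. Given $z$, its entry depends on $(\omega,S)$ and its bid on $(\omega,S,V)$. We call the firm \emph{competitive} if two conditions hold given each $z$. First, its draw $(S,V)$ is independent of $(\omega,B_{-i})$. Second, no strategy that ignores $\omega$ earns a higher expected profit against $B_{-i}$. In this comparison, rivals' behavior is held fixed, so a firm that holds back for fear of retaliation is not competitive.

\begin{assumption}\label{a:exact}
\begin{enumerate}[(i)]
\item[]
\item (Independence) Given $z$, the records $B_1,\dots,B_n$ are mutually independent.
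\item (Exchangeability) If $z,z^\pi\in\mathcal Z$, the distribution of $B_j$ given $z^\pi$ equals that of $B_{\pi(j)}$ given $z$, for every $j$.
\item For every $z\in\mathcal Z$ and every $i$, there is a permutation $\pi$ with $z^\pi\in\mathcal Z$ such that firm $\pi^{-1}(i)$ is competitive.
\end{enumerate}
\end{assumption}

Parts (i) and (ii) are the restrictions of \citet{BY}, applied to entry as well as bids. Part (iii) requires only one competitive firm if firms are symmetric or, more generally, if $\mathcal Z$ is closed under permutations. If firms belong to permanent classes, it requires one in each class.

\begin{theorem}\label{t:exact}
Suppose that Assumptions \ref{a:model} and \ref{a:exact} hold. For every $z\in\mathcal Z$, the auction in which all $n$ firms act noncooperatively, with the true distributions and entry costs, has a Bayesian Nash equilibrium in cutoff entry rules and monotone bids that generates the observed distribution of records given $z$. With symmetric firms, this equilibrium is symmetric.
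\end{theorem}

With symmetric firms and a reserve price, the distribution of the winning bid and the failure probability are therefore exactly the competitive ones. If the competitive firm has no side information, the conclusion is nearly immediate, because its strategy is a best response to copies of itself. The substance of the theorem is that the cartel cannot change this conclusion by varying its conduct across states that the outsider can distinguish and the government cannot.

The theorem does not say that there is no cartel. Suppose that signals are perfectly informative, there is a reserve price, and phantom bids are free. A ring can let only its lowest-cost member pay $\kappa$, while the others file the records they would have filed under competition. The ring saves entry costs, the records are unchanged, and no test can detect it. The government, however, loses nothing.

None of the three parts of Assumption \ref{a:exact} can be dropped. Take $n\ge3$ symmetric firms and a reserve price, in an environment where all firms would enter under competition. If $n-1$ firms file identical bids and act as a single rival, all marginals are those of the more expensive two-firm equilibrium, and only (i) fails. If they always stay out, only (ii) fails. If all firms collude and imitate a competitive market with higher costs, only (iii) fails.

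\section{Screening in finite samples}\label{s:finite}

We now consider symmetric firms that meet in auctions $l=1,\dots,L$, with $L\ge2$. Records are published after each auction. Let $t_k\coloneqq\lfloor L/2^k\rfloor$. For $k=1,\dots,\lfloor\log_2L\rfloor$, \emph{block} $k$ consists of the auctions $t_k<l\le t_{k-1}$. Its length $m_k$ satisfies $t_k\le m_k\le2t_k$. The blocks cover all auctions but the first.

\subsection{The screen}

For block $k$, let $\widehat G$ be the empirical CDF of the $nt_k$ earlier records. Define a reference CDF $G$ as follows. On $[0,1]$, interpolate linearly between $(0,0)$, $(1,\widehat G(1))$, and the points $(b,\widehat G(b))$ for the earlier bids $b\in(0,1)$. Elsewhere, set $G=\widehat G$. Let $p\coloneqq G(2)$ be the earlier frequency of entry. For each firm $i$, consider the following events and their probabilities when records are independent draws from $G$.

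\begin{center}\small
\begin{tabular}{lll}
\toprule
Event & Range & Reference probability\\
\midrule
$Y_i>b$ & $b\in\mathbb R$ & $(1-G(b))^{n-1}$\\
$B_i<\infty,\ Y_i>b$ & $b\in\mathbb R$ & $p(1-G(b))^{n-1}$\\
$B_i\le Y_i\le b$ & $b\in[0,1]$ & $\Psi(G(b))/n$\\
$i$ wins and $B_i\le b$ & $b\in[0,1]$ & $\Phi(G(b))/n-\chi(1-p)^{n-1}G(b)$\\
\bottomrule
\end{tabular}
\end{center}

Let $\Delta_k$ be the supremum, over all firms and all these events, of the absolute difference between the frequency in block $k$ and the reference probability. Given $\alpha\in(0,1)$, the screen raises an alarm if, for some $k$,
\[
\Delta_k>\tau_k\coloneqq2\sqrt{\frac{n\log(10n2^k/\alpha)}{t_k}} .
\]
Thus it checks a few implications of independence, exchangeability, and stability over time.

\begin{proposition}\label{p:size}
Suppose that records are independent and identically distributed across firms and auctions, with no atoms in $[0,1]$, as they are when a competitive equilibrium is played repeatedly. Then the probability of an alarm is at most $\alpha$.
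\end{proposition}

\subsection{Reserve price format}

A \emph{strategy} $\sigma$ consists of an entry rule based on $S$ and a bidding rule based on $(S,V)$. We restrict the behavior of only one firm, whose identity the screen does not use.

\begin{assumption}\label{a:dyn}
There are a firm, labeled $1$, a filtration $(\mathcal F_l)$, and constants $\rho_k\ge0$ with the following properties.
\begin{enumerate}[(i)]
\item $\mathcal F_l$ contains the earlier records and winners, the signals and costs that firm $1$ saw in earlier auctions, and its strategy $\sigma_l$ for auction $l$.
\item Firm $1$'s draw $(S_l,V_l)$ has the distribution in Assumption \ref{a:model}. It is independent of $\mathcal F_l$ and the rivals' records in auction $l$, taken jointly.
\item Let $u_l(\sigma)$ be firm $1$'s expected profit from $\sigma$ in auction $l$ given $\mathcal F_l$. Almost surely, for all blocks $k$ and strategies $\sigma$,
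\[
\sum_{l\in\text{block }k}\big(u_l(\sigma)-u_l(\sigma_l)\big)\le\rho_k .
\]
\end{enumerate}
\end{assumption}

Let $\rho\coloneqq\sum_k\rho_k$. If $\mathcal F_l$ is the firm's information and it best responds in each auction, then $\rho=0$. If $\mathcal F_l$ is taken to include the rivals' current records, (iii) is a bound on regret relative to the best fixed strategy in hindsight. In that case, the firm need not hold correct beliefs or know that a cartel exists. The other firms may pool their signals, make side payments, and condition on the history and on the screen.

\begin{theorem}\label{t:main}
Consider the reserve price format, and suppose that Assumptions \ref{a:model} and \ref{a:dyn} hold. For $\delta\in(0,1)$, let
\[
r_L\coloneqq C\,n^{3/4}\left(\frac{\log(n/(\alpha\delta))}{L}\right)^{1/4}+\sqrt{\frac{n\rho}{L}},
\]
where $C$ is a universal constant. With probability at least $1-\delta$, either the screen raises an alarm or both of the following hold.
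\begin{enumerate}[(a)]
\item The average realized procurement cost over the $L$ auctions is at most $K(p^*)+3r_L$.
\item If the marginal density of $V$ exists and is bounded by $\bar f$, the fraction of failed auctions exceeds the competitive failure probability by at most $\big(1+2/\kappa+(2n\bar f)^{1/2}\big)r_L$.
\end{enumerate}
\end{theorem}

If $\rho=O(\sqrt L)$, the total overcharge of an undetected cartel is $O(L^{3/4})$. If merely $\rho=o(L)$, its overcharge per auction still vanishes. The government obtains this guarantee without estimating the joint distribution of costs and signals, which is generally not identified without sufficient exogenous variation in entry \citep{GL}.

\subsection{Sharpness of the rate}

Frequencies are estimated at the rate $L^{-1/2}$, so one might expect a better screen to limit the overcharge to that order. The next result shows that none can, even when the outsider has no regret.

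\begin{theorem}\label{t:lower}
Consider the reserve price format with $n\ge3$. There are an environment satisfying Assumption \ref{a:model}, with $V$ uniform on $[0,2]$, and a constant $c>0$ with the following property. For every $L\ge2$ and $\eta\in(0,1)$, there is behavior, independent and identically distributed across auctions and satisfying Assumption \ref{a:dyn} with $\rho=0$, such that:
\begin{enumerate}[(a)]
\item Any test based on the records that rejects with probability at most $\alpha$ in every competitive market rejects with probability at most $\alpha+\eta$.
\item The expected procurement cost, the failure probability, and the expected profit of each of the firms $2,\dots,n$ exceed their competitive levels by at least $c\sqrt\eta\,L^{-1/4}$ per auction.
\end{enumerate}
\end{theorem}

Realized averages differ from their means by $O_p(L^{-1/2})$, so the exponent in both parts of Theorem \ref{t:main} is optimal.

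The scheme exploits selective entry. The signal reveals whether a firm can complete the project below the reserve price, and in the competitive equilibrium all such firms enter and break even. The ring withholds a little entry. It then bids slightly more or less aggressively according to a coin that the firms see and the government does not. In the aggressive state, the outsider is indifferent and enters less often. In the other state, it would like to enter more, but it already enters at every favorable signal. Its average entry falls by a small amount $h$. The records differ from those of a competitive market with a higher entry cost only by terms of order $h^2$, and detecting these takes on the order of $h^{-4}$ auctions.

\section{Format comparisons}\label{s:BR}

Under a bid requirement, there is no single competitive benchmark. Zero entry is always an equilibrium, and there may be several others. The guarantee therefore takes a different form. Define
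\begin{equation}\label{e:eps}
\varepsilon_k\coloneqq7\tau_k+\frac{\rho_k}{m_k}+5\sqrt{\frac{2\log(2^{k+1}/\delta)}{m_k}} .
\end{equation}

\begin{proposition}\label{p:BR}
Consider the bid requirement format, and suppose that Assumptions \ref{a:model} and \ref{a:dyn} hold. With probability at least $1-\delta$, the following is true for every block $k$ with $\Delta_k\le\tau_k$. There is a competitive equilibrium $p^\circ$ for some entry cost $\kappa^\circ\in\mathbb R$ such that:
\begin{enumerate}[(a)]
\item $|\kappa^\circ-\kappa|\le3\sqrt{n\varepsilon_k}$.
\item The average procurement cost in the block is at most $K(p^\circ)+5\sqrt{n\varepsilon_k}$.
\item The fraction of failed auctions in the block is within $3\sqrt{n\varepsilon_k}$ of $1-\Psi(p^\circ)$.
\end{enumerate}
\end{proposition}

A ring that passes the screen thus cannot use its protection from cancellation to push costs much above an equilibrium level. It can, however, select the equilibrium. Let $n-1$ firms commit to the strategy of any competitive equilibrium. The same strategy is a best response for the outsider, and by Proposition \ref{p:size} the screen is passed with probability at least $1-\alpha$. The usual stability argument does not apply, because the ring does not react to changes in the outsider's entry.

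The equilibria can be far apart. For auctions with $14$ potential bidders, \citet{MMX} estimate a stable entry probability of $0.26$ and an unstable one of $0.02$. They report a failure probability of about $8\%$ at the former, and the latter implies about $97\%$. We do not claim that a ring would find this particular choice profitable. The point is that passing the screen limits the government's loss under a reserve price, whereas under a bid requirement it does so only up to equilibrium selection.

\section{Conclusion}

Tests of independence and exchangeability do not certify the absence of a cartel. With symmetric firms, one of which competes, they certify a competitive outcome. Under a reserve price, the worst-case overcharge that survives $L$ auctions of screening is of order $L^{-1/4}$ per auction.

The results have three limits. First, they use records of failed auctions and of entrants who bid above the reserve price, which award files may omit. Second, the finite-sample results require symmetric firms, and their constants are too large to be informative in a sample of a few dozen auctions. Third, cost shocks that are common to firms and hidden from the government make competitive bids dependent and would trigger false alarms. Whether a similar guarantee is possible with such shocks is left open.

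\appendix
\section{Proofs of the main results}

We repeatedly use the probability integral transform in the following form. Since $V$ has no atoms, $A(\cdot,q)$ is continuous for each $q\in[0,1]$. On the event $\{S\le q\}$, the variable $X=A(V,q)$ is therefore distributed according to Lebesgue measure on $[0,q]$, and $\{V\le v\}$ coincides almost surely with $\{X\le A(v,q)\}$. Hence, for continuously differentiable $\psi$ with $\psi(0)=0$,
\begin{equation}\label{e:PIT}
\E\big[\one(S\le q)(1-V)^+\psi'(X)\big]=\int_0^1\psi(A(v,q))\,dv .
\end{equation}

\begin{proof}[Proof of Theorem \ref{t:exact}]
Condition on $z$, and let $j$ be a competitive firm. Let $\mu$ be the distribution of $B_j$, let $b(\cdot)$ be its quantile function, and let $p=\Pr[B_j<\infty]$. Let $\sigma$ be the strategy that enters when $S\le p$ and files $b(A(V,p))$. Its record has distribution $\mu$ and is independent of $B_{-j}$. By Assumption \ref{a:exact}(i), the actual record has the same two properties. Thus $\sigma$ and the actual behavior have the same expected payment and entry cost.

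We next compare production costs. Condition on $B_{-j}=y$, and let $e(s)$ be the actual probability of entry given $S=s$. The draw $(S,V)$ is independent of $(\omega,B_{-j})$, and entry depends only on $(\omega,S)$. Also, $\int_0^1e(s)\,ds=p$ because the records are independent. Since $F(v\mid\cdot)$ is nonincreasing,
\[
\Pr[B_j<\infty,\,V\le v\mid y]=\int_0^1e(s)F(v\mid s)\,ds\le A(v,p).
\]
For $u\in(0,1)$, let $I_u$ be the set of records that win against $y$ with probability greater than $u$. It is a lower set that excludes $\infty$. Therefore,
\[
\Pr[B_j\in I_u,\,V\le v\mid y]\le\min\{\mu(I_u),A(v,p)\}.
\]
Under $\sigma$ this holds with equality, since the event is then almost surely $\{S\le p,\ X\le\mu(I_u),\ X\le A(v,p)\}$. The expected production cost given $y$ is
\[
\int_0^1\!\int_0^{\overline v}\Big(\mu(I_u)-\Pr[B_j\in I_u,\,V\le v\mid y]\Big)\,dv\,du,
\]
which is thus weakly lower under $\sigma$. It follows that $\sigma$ earns at least the actual profit. Since $j$ is competitive, $\sigma$ is a best response to the product of the rivals' observed marginal distributions.

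Now fix any $z$. For each $i$, construct $\sigma_i$ in this way from firm $i$'s true primitives and the distribution of $B_i$ given $z$. Choose $\pi$ as in Assumption \ref{a:exact}(iii), and apply the preceding argument to $j=\pi^{-1}(i)$ at $z^\pi$. This firm has characteristic $z_i$. By exchangeability, its record has the distribution of $B_i$ given $z$, and its rivals' marginals are a permutation of those of $i$'s rivals at $z$. The format is anonymous, so $\sigma_i$ is a best response at $z$. The profile $(\sigma_1,\dots,\sigma_n)$ generates the observed product distribution and is therefore an equilibrium. With symmetric firms, all the $\sigma_i$ coincide.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:size}]
By the Dvoretzky--Kiefer--Wolfowitz inequality \citep{Massart}, the empirical CDF of $m$ independent and identically distributed observations is uniformly within $s$ of the true CDF, except with probability at most $2e^{-2ms^2}$. Fix $k$, and let $\ell=\log(10n2^k/\alpha)$ and $s=\sqrt{\ell/(2t_k)}$.

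Each of the $4n$ families of events has the form $\{T\le b\}$ or $\{T>b\}$ for an extended real variable $T$. Apply the inequality to each family, and to the $nt_k$ earlier records with tolerance $s/\sqrt n$. Except with probability $2(4n+1)e^{-\ell}\le\alpha2^{-k}$, all frequencies are within $s$ of their means, and $\widehat G$ is within $s/\sqrt n$ of the true CDF. Since there are no atoms in $[0,1]$, $|G-\widehat G|\le1/(nt_k)$ almost surely. Each reference probability is $n$-Lipschitz in $(G(b),p)$ in the maximum norm. Hence
\[
\Delta_k\le(1+\sqrt n)s+1/t_k\le\tau_k .
\]
Summing the exceptional probabilities over $k$ completes the proof.
\end{proof}

The proofs of Theorem \ref{t:main} and Proposition \ref{p:BR} rest on one inequality. Fix a block $k$ with reference $(G,p)$. Drop the subscript $k$, and write $\av{\cdot}$ for an average over the block. Let $\gamma=G(1)\le p$. For $x\in[0,\gamma]$, let $b(x)$ be the smallest $b\in[0,1]$ with $G(b)=x$. Define
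\begin{align*}
Q(x)&=(1-x)^{n-1}-\chi(1-p)^{n-1},\\
J(x)&=\int_0^xQ(u)\,du=\Psi(x)/n+xQ(x),\\
w(q)&=\int_0^1J(A(v,q))\,dv-\kappa q,\\
y&=\int_0^1J(G(b))\,db=\int_0^\gamma(1-b(x))Q(x)\,dx,\\
d&=\int_0^1\big[J(A(v,p))-J(\min\{A(v,p),\gamma\})\big]\,dv .
\end{align*}
We have $Q\ge0$ on $[0,p]$, so $d\ge0$. The last reference probability in the screen is $J(G(b))$. If $W_i$ indicates that firm $i$ wins, integrating the last family of events over $b\in[0,1]$ gives
\begin{equation}\label{e:sav}
\big|\av{(1-B_i)W_i}-y\big|\le\Delta\quad\text{for every }i,
\end{equation}
where products with $W_i$ are zero if $W_i=0$.

\begin{lemma}\label{l:key}
Suppose that Assumptions \ref{a:model} and \ref{a:dyn} hold. Let $q\in[0,1]$ and $\theta\in(0,1]$ be determined by the records before block $k$. In either format, with probability at least $1-\delta2^{-k-1}$, the inequality $\Delta\le\tau$ implies
\begin{equation}\label{e:key}
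w(q)-w(p)+d+(1-\theta)\left(\frac{1-K(q)}n-\frac y\theta\right)\le\varepsilon .
\end{equation}
\end{lemma}

\begin{proof}
We omit the subscript of firm $1$ and write $e=\one(B<\infty)$.

\emph{Step 1: the actual profit.} Let
\[
\Pi=(1-V)^+W-(1-B)W-\kappa e .
\]
This variable lies in $[-2,1]$ and is at least the realized profit. We bound its first term using $(1-V)^+W=\int_0^1\one(V\le v)W\,dv$.

If $A(v,p)\ge\gamma$, then $\av{\one(V\le v)W}\le\av{W}\le J(\gamma)+\Delta$.

Otherwise, let $x_v=A(v,p)$, $F_v=F(v\mid p)$, and
\[
D_v=\one(Y>b(x_v))-\chi\one(Y=\infty)\in\{0,1\}.
\]
If the firm wins, then either $B\le Y\le b(x_v)$ or $eD_v=1$. Hence
\begin{equation}\label{e:split}
\one(V\le v)W\le\one(B\le Y\le b(x_v))+F_v\,eD_v+(x_v-pF_v)D_v+\xi_v,
\end{equation}
where
\[
\xi_v=\big[e\,(\one(V\le v)-F_v)-(x_v-pF_v)\big]D_v .
\]
By Assumption \ref{a:model},
\[
x_v-pF_v=\int_0^1(F(v\mid s)-F_v)^+ds\ge0 .
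\]
Given $\mathcal F_l$ and the rivals' current records, $D_v$ is fixed, and $e(\one(V\le v)-F_v)$ has the same mean as $e(F(v\mid S)-F_v)$. That mean is at most $x_v-pF_v$. Let $\xi$ be the integral of $\xi_v$ over $\{v\in[0,1]:A(v,p)<\gamma\}$. Then $\E[\xi_l\mid\mathcal F_l]\le0$ and $|\xi_l|\le2$.

Since $\{Y=\infty\}=\{Y>2\}$, the definition of $\Delta$ gives
\begin{gather*}
\av{D_v}\le Q(x_v)+2\Delta,\qquad\av{eD_v}\le pQ(x_v)+2\Delta,\\
\av{\one(B\le Y\le b(x_v))}\le\Psi(x_v)/n+\Delta .
\end{gather*}
The coefficients $F_v$ and $x_v-pF_v$ are nonnegative and sum to at most one. The block average of the right side of \eqref{e:split} is therefore at most $J(x_v)+3\Delta+\av{\xi_v}$. Integrating over $v$ and using \eqref{e:sav}, $\av e\ge p-\Delta$, and $\kappa\le1$, we obtain
\begin{equation}\label{e:upper}
\av\Pi\le w(p)-d-y+5\Delta+\av\xi .
\end{equation}

\emph{Step 2: a deviation.} Let $\sigma$ enter when $S\le q$, and put $X=A(V,q)$. If $V>1$, it declines. If $V\le1$, it bids $b(\theta X)$ when $\theta X\le\gamma$ and bids one otherwise. Let $\widetilde u_l\in[-2,1]$ be its profit against the rivals' actual records in auction $l$, averaged over its own draw and the tie-breaking lottery. Then $\E[\widetilde u_l\mid\mathcal F_l]=u_l(\sigma)$.

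A bid $b\in[0,1]$ wins with a probability between $\one(Y>b)-\chi\one(Y=\infty)$ and $\one(Y\ge b)-\chi\one(Y=\infty)$. Since $G$ is continuous on $(-\infty,1]$, the block averages of both bounds are within $2\Delta$ of $Q(G(b))$. Write the margin as $(1-V)-(1-b)$, and note that its absolute value is at most one. It follows that
\begin{align*}
\av{\widetilde u}\ge{}&\E\big[\one(S\le q)(1-V)^+Q(\min\{\theta X,\gamma\})\big]\\
&-\int_0^{\gamma/\theta}(1-b(\theta x))Q(\theta x)\,dx-\kappa q-2\Delta .
\end{align*}
Here we have enlarged the range of the integral, whose integrand is nonnegative. The integral equals $y/\theta$. Since $Q$ is decreasing and convex on $[0,1]$, and $-xQ'(x)=\Psi'(x)/n$,
\[
Q(\min\{\theta x,\gamma\})\ge Q(\theta x)\ge Q(x)+(1-\theta)\Psi'(x)/n .
\]
By \eqref{e:PIT},
\begin{equation}\label{e:dev}
\av{\widetilde u}\ge w(q)+(1-\theta)\frac{1-K(q)}n-\frac y\theta-2\Delta .
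\end{equation}

\emph{Step 3: regret.} Let $Z_l=\widetilde u_l-\Pi_l+\xi_l\in[-5,5]$. The reference and $\sigma$ are fixed before the block, and $Z_l$ involves $V_l$ only if the firm enters. Thus $Z_l$ is $\mathcal F_{l+1}$-measurable, and
\[
\E[Z_l\mid\mathcal F_l]\le u_l(\sigma)-u_l(\sigma_l).
\]
By Assumption \ref{a:dyn}(iii) and the Azuma--Hoeffding inequality, with probability at least $1-\delta2^{-k-1}$,
\[
\av Z\le\rho_k/m+5\sqrt{2\log(2^{k+1}/\delta)/m}.
\]
By \eqref{e:upper} and \eqref{e:dev}, the left side of \eqref{e:key} is at most $\av Z+7\Delta$. The result follows from \eqref{e:eps}.
\end{proof}

We record a consequence for costs. Suppose that $n\varepsilon<1$, $\Delta\le\tau$, and $w(q)\ge w(p)$, and that \eqref{e:key} holds with $\theta=1-\sqrt{n\varepsilon}$. Then
\[
ny\ge\theta\big(1-K(q)-\sqrt{n\varepsilon}\big)\ge1-K(q)-2\sqrt{n\varepsilon}.
\]
The procurement cost in an auction is $1-\sum_i(1-B_i)W_i$, and $n\Delta\le n\varepsilon\le\sqrt{n\varepsilon}$. By \eqref{e:sav}, the average cost $\widehat K$ in the block satisfies
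\begin{equation}\label{e:cost}
\widehat K\le K(q)+3\sqrt{n\varepsilon}.
\end{equation}
If $n\varepsilon\ge1$, this bound and the bounds on failure frequencies below are trivial.

\begin{proof}[Proof of Theorem \ref{t:main}]
With $\chi=0$, the function $w$ is the surplus \eqref{e:surplus}, so $w(p^*)\ge w(p)$. In each block with $n\varepsilon<1$, apply Lemma \ref{l:key} with $q=p^*$, once for $\theta=1-\sqrt{n\varepsilon}$ and once for $\theta=1$. The exceptional probabilities sum to at most $\delta$. Suppose that no exceptional event and no alarm occurs. Then \eqref{e:cost} holds in every block with $q=p^*$.

For failures, the case $\theta=1$ gives $w(p^*)-w(p)\le\varepsilon$ and $d\le\varepsilon$. Suppose first that $p<p^*$. Let $F_*(v)=\lim_{s\uparrow p^*}F(v\mid s)$ and $\Lambda(v)=1-A(v,p^*)$. The equilibrium condition and the Cauchy--Schwarz inequality give
\[
\kappa^2\le\Big(\int_0^1F_*\Lambda^{n-1}dv\Big)^2\le\int_0^1F_*^2\Lambda^{n-2}dv .
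\]
For $s<p^*$, we have $F(v\mid s)\ge F_*(v)$ and $A(v,p^*)-A(v,s)\ge(p^*-s)F_*(v)$. Hence
\begin{align*}
R(s\mid s)-\kappa&\ge R(s\mid s)-R(s\mid p^*)\\
&\ge(n-1)(p^*-s)\int_0^1F_*^2\Lambda^{n-2}dv\ge(n-1)\kappa^2(p^*-s).
\end{align*}
Integrating over $s\in[p,p^*]$ gives $(n-1)\kappa^2(p^*-p)^2/2\le\varepsilon$. Therefore, whether or not $p<p^*$,
\[
\Phi(A(1,p^*))-\Phi(A(1,p))\le n(p^*-p)^+\le2\sqrt{n\varepsilon}/\kappa .
\]

Next, let $g=(\Phi(A(1,p))-\Phi(\gamma))^+$. The function $v\mapsto\Phi(A(v,p))$ vanishes at zero and is $n\bar f$-Lipschitz. Thus
\[
nd=\int_0^1\big(\Phi(A(v,p))-\Phi(\gamma)\big)^+dv\ge\frac{g^2}{2n\bar f},
\]
and $g\le(2n\bar f)^{1/2}\sqrt{n\varepsilon}$. By the last family of events with $b=1$, the frequency of awards is at least $\Phi(\gamma)-n\Delta$. The failure frequency in the block therefore exceeds $1-\Phi(A(1,p^*))$ by at most
\[
\big(1+2/\kappa+(2n\bar f)^{1/2}\big)\sqrt{n\varepsilon}.
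\]

It remains to sum over blocks. By \eqref{e:eps} and $m_k\le2t_k\le2^{1-k}L$, there is a universal constant $C'$ such that
\[
\sum_km_k\sqrt{n\varepsilon_k}\le\sum_k\sqrt{nm_k\rho_k}+C'(nL)^{3/4}\sum_{k\ge1}2^{-3k/4}\Big(k+\log\frac n{\alpha\delta}\Big)^{1/4}.
\]
The first sum on the right is at most $\sqrt{nL\rho}$. The series is at most a universal multiple of $\log^{1/4}(n/(\alpha\delta))$. The first auction adds at most one to the total excess cost and to the number of excess failures. For a suitable $C$, we have $1+\sum_km_k\sqrt{n\varepsilon_k}\le Lr_L$, which proves both parts.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:lower}]
Constants in this proof depend only on $n$. Let $V$ be uniform on $[0,1]$ when $S\le1/2$ and uniform on $[1,2]$ otherwise. Let
\[
\bar R(p)=\int_0^1v(1-pv)^{n-1}dv,\qquad\kappa=\bar R(1/2).
\]
Then $p^*=1/2$ and competitive profits are zero. For $0<h\le1/4$, let $p=1/2-h$ and $g=\bar R(p)-\kappa$. The ratio $g/h$ is bounded above and away from zero. Let $P_0$ be the distribution of records in the competitive market with entry cost $\kappa+g$. Its equilibrium entry probability is $p$.

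\emph{The scheme.} Fix a smooth function $\varphi$ supported in $[1/4,3/4]$ with $\int\varphi=1$. For $v\in[0,1]$, define
\[
U_\lambda(v)=\int_v^1(1-pu)^{n-1}du+\lambda\varphi(v),\quad H_\lambda=-U_\lambda',\quad\beta_\lambda(v)=v+\frac{U_\lambda(v)}{H_\lambda(v)} .
\]
For small $|\lambda|$, uniformly in $p\in[1/4,1/2]$, we have $H_\lambda>0$ and $H_\lambda'<0$ on $[0,1]$, and $U_\lambda>0$ on $[0,1)$. Thus $\beta_\lambda'=-U_\lambda H_\lambda'/H_\lambda^2>0$ on $[0,1)$, and $\beta_\lambda(1)=1$. Outside $(1/4,3/4)$, these functions do not depend on $\lambda$.

Before each auction, all firms observe a fair coin that selects $(\lambda,\nu)=(g,h)$ or $(-g,-h)$. Each ring member $2,\dots,n$ enters when $S\le p$ and bids $\beta_\lambda(H_\lambda^{-1}(H_0(V)))$. Firm $1$ enters when $S\le p+\nu$ and bids $\beta_\lambda(V)$.

\emph{Firm $1$ best responds.} The lowest cost among the ring's entrants exceeds $v$, or there is no such entrant, with probability $H_0(v)$. Hence the bid $\beta_\lambda(u)$ wins with probability $H_\lambda(u)$. At cost $v\le1$, it yields
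\[
(\beta_\lambda(u)-v)H_\lambda(u)=U_\lambda(u)+U_\lambda'(u)(v-u)\le U_\lambda(v)
\]
by convexity, with equality at $u=v$. Bids below $\beta_\lambda(0)$ are worse than $\beta_\lambda(0)$, which wins surely. The revenue from entry at a signal $s\le1/2$ is therefore $\int_0^1U_\lambda=\kappa+g+\lambda$. At other signals it is zero. When $\lambda=g$, the cutoff $p+h=1/2$ is optimal. When $\lambda=-g$, every cutoff in $[0,1/2]$ is optimal. With the coin included in $\mathcal F_l$, Assumption \ref{a:dyn} holds with $\rho=0$.

\emph{Part (a).} Given $(\lambda,\nu)$, the records are independent, and at $(0,0)$ their distribution is $P_0$. Each bidding function equals $\beta_0$ outside $(1/4,3/4)$. It maps $[1/4,3/4]$ onto $\beta_0([1/4,3/4])$, is smooth in $(v,\lambda,p)$ there, and has a derivative in $v$ bounded away from zero there. So the ratio of an entrant's bid density to its density under $P_0$ equals one outside that interval of bids, and has uniformly bounded first and second derivatives in $\lambda$ inside it. Firm $1$'s entry decision contributes a factor $1+\nu/p$ or $1-\nu/(1-p)$.

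The joint likelihood ratio therefore equals one at $(0,0)$ and has uniformly bounded second derivatives in $(\lambda,\nu)$ near that point. Its linear terms cancel when we average over $\pm(g,h)$. The distribution $P_1$ of records under the scheme thus satisfies
\begin{equation}\label{e:LR}
\left|\frac{dP_1}{dP_0}-1\right|\le C_1h^2 .
\end{equation}
The Kullback--Leibler divergence is at most the chi-square divergence, and hence at most $C_1^2h^4$ per auction. By Pinsker's inequality, the total variation distance between the samples of $L$ auctions is at most $C_1h^2\sqrt L$. Take $h=c_1\sqrt\eta\,L^{-1/4}$ with $c_1$ small. The distance is then at most $\eta$. Since $P_0$ is competitive, part (a) follows.

\emph{Part (b).} By \eqref{e:LR}, the expected cost is $K(p)+O(h^2)$ and the failure probability is $(1-p)^n+O(h^2)$. Here $K(p)=1-\int_0^1\Psi(pv)\,dv$. Both leading terms have negative derivatives bounded away from zero on $[1/4,1/2]$. For small $h$, both quantities therefore exceed their competitive levels by at least a constant multiple of $h$.

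Finally, write $u_\lambda(v)=H_\lambda^{-1}(H_0(v))$. A ring member's expected profit given $(\lambda,\nu)$ is
\[
p\int_0^1\big(\beta_\lambda(u_\lambda(v))-v\big)(1-pv)^{n-2}\big(1-(p+\nu)u_\lambda(v)\big)\,dv-p\kappa .
\]
This is smooth in $(\lambda,\nu,p)$ and equals $pg$ at $(\lambda,\nu)=(0,0)$. Its average over the two states is $pg+O(h^2)$, which is also at least a constant multiple of $h$ if $c_1$ is small.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:BR}]
Fix a block. Under the bid requirement, $\gamma=p$ and $d=0$. Let $p^\circ$ be the smallest maximizer on $[0,1]$ of
\[
\Gamma(q)=\int_p^q\big(R(s\mid s)-\kappa\big)\,ds-n(q-p)^2,
\]
and let $\kappa^\circ=\kappa+2n(p^\circ-p)$. Both are determined before the block.

We first show that $p^\circ$ is an equilibrium for $\kappa^\circ$. For $s>p^\circ$ and $0<h<s-p^\circ$, Assumption \ref{a:model} gives
\[
0\ge\frac{\Gamma(p^\circ+h)-\Gamma(p^\circ)}h\ge\frac1h\int_{p^\circ}^{p^\circ+h}\big(R(s\mid t)-\kappa-2n(t-p)\big)\,dt .
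\]
Since $R(s\mid\cdot)$ is continuous, letting $h\downarrow0$ yields $R(s\mid p^\circ)\le\kappa^\circ$. The same argument to the left of $p^\circ$ yields $R(s\mid p^\circ)\ge\kappa^\circ$ for $s<p^\circ$.

Apply Lemma \ref{l:key} with $(q,\theta)=(p^\circ,1)$ and, if $n\varepsilon<1$, with $(q,\theta)=(p,1-\sqrt{n\varepsilon})$. Over all blocks, the exceptional probabilities sum to at most $\delta$. Outside the exceptional events, $\Delta\le\tau$ implies $w(p^\circ)-w(p)\le\varepsilon$ and, by \eqref{e:cost}, $\widehat K\le K(p)+3\sqrt{n\varepsilon}$.

The function $w$ is absolutely continuous, and almost everywhere
\[
w'(s)=R(s\mid s)-\kappa+\big((1-s)^{n-1}-(1-p)^{n-1}\big)\int_0^1F(v\mid s)\,dv .
\]
The last term is at most $n|s-p|$ in absolute value. Consequently,
\[
0=\Gamma(p)\le\Gamma(p^\circ)\le w(p^\circ)-w(p)-\frac n2(p^\circ-p)^2,
\]
so $n|p^\circ-p|\le\sqrt{2n\varepsilon}$. This proves (a). Since $K$ is $n$-Lipschitz, it also proves (b). The frequency of awards is within $n\Delta$ of $nJ(p)=\Psi(p)$, and $\Psi$ is $n$-Lipschitz, which proves (c).
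\end{proof}

\begin{thebibliography}{99}

\bibitem[Ahunbay and Bichler(2024)]{AB} Ahunbay, M.~\c{S}., and M.~Bichler (2024): ``On the Uniqueness of Bayesian Coarse Correlated Equilibria in Standard First-Price and All-Pay Auctions,'' arXiv:2401.01185.

\bibitem[Bajari and Ye(2003)]{BY} Bajari, P., and L.~Ye (2003): ``Deciding Between Competition and Collusion,'' \emph{Review of Economics and Statistics}, 85, 971--989.

\bibitem[Bergemann et~al.(2017)]{BBM} Bergemann, D., B.~Brooks, and S.~Morris (2017): ``First-Price Auctions with General Information Structures: Implications for Bidding and Revenue,'' \emph{Econometrica}, 85, 107--143.

\bibitem[Chassang et~al.(2022)]{CKNO} Chassang, S., K.~Kawai, J.~Nakabayashi, and J.~Ortner (2022): ``Robust Screens for Noncompetitive Bidding in Procurement Auctions,'' \emph{Econometrica}, 90, 315--346.

\bibitem[Gentry and Li(2014)]{GL} Gentry, M., and T.~Li (2014): ``Identification in Auctions with Selective Entry,'' \emph{Econometrica}, 82, 315--344.

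\bibitem[Gentry et~al.(2017)]{GLL} Gentry, M., T.~Li, and J.~Lu (2017): ``Auctions with Selective Entry,'' \emph{Games and Economic Behavior}, 105, 104--111.

\bibitem[Hartline et~al.(2024)]{HLZ} Hartline, J.~D., S.~Long, and C.~Zhang (2024): ``Regulation of Algorithmic Collusion,'' \emph{Proceedings of the Symposium on Computer Science and Law}.

\bibitem[Imhof et~al.(2026)]{IMH} Imhof, D., T.~Madi\`es, and M.~Huber (2026): ``Swimming in Dark Water: When Cartels Mimic Competition,'' arXiv:2606.30470.

\bibitem[Krishna(2010)]{Krishna} Krishna, V. (2010): \emph{Auction Theory}, 2nd ed., Academic Press.

\bibitem[Kumar et~al.(2024)]{KSS} Kumar, R., J.~Schneider, and B.~Sivan (2024): ``Strategically-Robust Learning Algorithms for Bidding in First-Price Auctions,'' arXiv:2402.07363.

\bibitem[Levin and Smith(1994)]{LS} Levin, D., and J.~L. Smith (1994): ``Equilibrium in Auctions with Entry,'' \emph{American Economic Review}, 84, 585--599.

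\bibitem[Ma et~al.(2025)]{MMX} Ma, J., V.~Marmer, and P.~Xu (2025): ``Managing Procurement Auction Failure: Bid Requirements or Reserve Prices?'' arXiv:2503.03996.

\bibitem[Marmer et~al.(2013)]{MSX} Marmer, V., A.~Shneyerov, and P.~Xu (2013): ``What Model for Entry in First-Price Auctions? A Nonparametric Approach,'' \emph{Journal of Econometrics}, 176, 46--58.

\bibitem[Massart(1990)]{Massart} Massart, P. (1990): ``The Tight Constant in the Dvoretzky--Kiefer--Wolfowitz Inequality,'' \emph{Annals of Probability}, 18, 1269--1283.

\bibitem[Ortner et~al.(2022)]{OCKN} Ortner, J., S.~Chassang, K.~Kawai, and J.~Nakabayashi (2022): ``Screening Adaptive Cartels,'' NBER Working Paper 30219.

\bibitem[Porter and Zona(1993)]{PZ} Porter, R.~H., and J.~D. Zona (1993): ``Detection of Bid Rigging in Procurement Auctions,'' \emph{Journal of Political Economy}, 101, 518--538.

\bibitem[Samuelson(1985)]{Sam} Samuelson, W.~F. (1985): ``Competitive Bidding with Entry Costs,'' \emph{Economics Letters}, 17, 53--57.

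\bibitem[Syrgkanis and Tardos(2013)]{ST} Syrgkanis, V., and \'E.~Tardos (2013): ``Composable and Efficient Mechanisms,'' \emph{Proceedings of the 45th ACM Symposium on Theory of Computing}.

\bibitem[Xu et~al.(2026)]{Xu} Xu, X., C.~Wu, J.~Lu, K.~Tan, S.~Tao, and H.~Hong (2026): ``Collusion with Competitive Marginals: Price-Level Audits Are Blind by Construction,'' arXiv:2607.26385.

\bibitem[Ye(2007)]{Ye} Ye, L. (2007): ``Indicative Bidding and a Theory of Two-Stage Auctions,'' \emph{Games and Economic Behavior}, 58, 181--207.

\bibitem[Zhang(2026)]{Zhang} Zhang, L. (2026): ``Coarse Revenue Guarantee in First Price Auction and Beyond,'' arXiv:2610.24901.

\end{thebibliography}

\end{document}
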